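# Scale-free dynamics without fine tuning in sparsely connected symmetric networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear network with Gaussian symmetric connections, correlations decay as a power law only at one critical interaction strength. Chen and Bialek found that, in all-to-all networks, maximum entropy constraints make a single long time scale generic, but not a continuum of them. We solve their ensembles rigorously on randomly diluted graphs, in the limit of many neurons, and find that sparseness changes this conclusion. Take any regular graph of potential contacts and keep each contact with probability $p\to0$, with mean degree much larger than the logarithm of the network size. At every supercritical interaction strength, stability alone then gives a semicircular spectrum that ends exactly at the stability threshold. Soft constraints give a $t^{-1/2}$ decay of correlations, to zero or to a constant depending on the constraint, throughout open regions of parameters. For a complete graph diluted with fixed $p$ we find the exact spectral density, and we describe how the single time scale gives way to the continuum at small $p$.

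## I. Introduction

A neuron forgets its input within tens of milliseconds, yet populations of neurons remain correlated over a broad range of longer times [1,2]. The simplest explanation is recurrent feedback. In a linear network each eigenvalue of the connection matrix sets a relaxation time, which diverges as the eigenvalue approaches the stability threshold [3]. Power-law correlations require a continuum of eigenvalues that ends exactly at this threshold. For Gaussian connections this happens at one interaction strength, and nothing in the model selects that value.

Chen and Bialek [4] asked whether global constraints could do the selecting. They built maximum entropy ensembles of symmetric, all-to-all networks that are stable, or that have a prescribed mean activity. Above the critical strength, eigenvalues pile up against the threshold [5] and one long time scale dominates the correlations. Power-law decay remained confined to the critical point. They left open whether a continuum of slow modes can be generic.

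One response is to change the dynamics, through anti-Hebbian plasticity [6] or gating [7]. Most recently, McClain et al. [8] added a nonlinear unit that pools all activity and rescales every synapse. Linearizing about its fixed point, they found $t^{-1/2}$ correlations over a range of interaction strengths.

Here we keep the linear dynamics and the ensembles of Ref. [4], and drop only the assumption that every pair of neurons is connected. We prove that in the sparse limit, with degrees much larger than $\log N$, the critical point becomes a critical phase. The reason is a difference in costs. A network can become stable by shifting and narrowing its spectrum, or by changing the shape of the spectrum. In a sparse network the second option costs much more entropy. The network therefore takes the first, and goes no further than stability requires.

The mathematical obstacle is that dilution destroys rotation invariance, so the joint eigenvalue density used in Ref. [4] is no longer available. The closest rigorous work we know is that of Augeri [9], who proved a large deviation principle for the spectrum of sparse matrices with bounded entries. She showed that the accessible spectra are those of matrices with a variance profile. In that setting $p\to0$, and the graph itself takes part in the deviation. Conditioned spectra at finite degree have been studied with replicas [10,11]. We hold a typical graph fixed, allow a hard wall, and obtain an explicit variational formula that also covers every fixed $p$.

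## II. Setup

The activities obey $\dot x_i=-x_i+\sum_jM_{ij}x_j+\eta_i$, where $M$ is symmetric and the $\eta_i$ are independent white noises with correlation $2\delta(t-t')$. Let $\lambda_i$ be the eigenvalues of $M$ and $\rho_N$ their empirical distribution. Throughout, $k=1-\lambda$ denotes a decay rate. For a stable network the stationary correlation function, the activity and the correlation time are

$$C_N(t)=\frac1N\sum_i\frac{e^{-k_it}}{k_i},\qquad \mu_N=C_N(0),\qquad \tau_{\rm corr}=\frac1{\mu_N}\int_0^\infty C_N(t)\,dt. \tag{1}$$

As in Ref. [4], the gap $g_0$ is the distance from the top of the limiting spectral density to $1$, and $\tau_{\max}=1/g_0$.

*1. Wiring.* Start from a graph $\Gamma$ of potential contacts on $N$ neurons. Keep each edge independently with probability $p$, and call the result $G$. We let $N\to\infty$ in two regimes, writing $K=pD$ for the mean degree.

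- **Sparse regime.** $\Gamma$ is any $D$-regular graph, $p\to0$, and $K/\log N\to\infty$. For example, $\Gamma$ may join all neurons within some distance on a periodic lattice.
- **Finite-$p$ regime.** $\Gamma$ is complete, we set $D=N$, and $p\in(0,1]$ is fixed.

*2. Weights.* Let $\mathcal S_G$ be the space of real symmetric matrices supported on the diagonal and the edges of $G$. Given $G$, we draw $M\in\mathcal S_G$ from

$$P_f(M)\propto e^{-K\,{\rm Tr}\,V(M)},\qquad V(\lambda)=\frac{\lambda^2}{2c^2}+f(\lambda). \tag{2}$$

Brackets $\langle\cdot\rangle$ denote averages over $M$ at fixed $G$, and $\mathbb E$ denotes the average over $G$. Limits of random quantities are in probability.

Call $f$ *admissible* if it is convex and nondecreasing, finite for $\lambda<1$ and infinite for $\lambda>1$, with $f(1)=f(1^-)$. We specify such functions by their values below $1$. Model 2 of Ref. [4] is the hard wall, which vanishes there. Model 3 has $f=\xi/k$, where the multiplier $\xi$ controls the mean activity. At $p=1$ these are exactly the original ensembles.

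Without constraints the spectrum is a semicircle of variance $c^2/2$, which reaches the threshold at $c_{\rm crit}=1/\sqrt2$. Define the *critical semicircle* of variance $\sigma^2$ and its correlation function by

$$\rho_\sigma=\frac{\sqrt{k(4\sigma-k)}}{2\pi\sigma^2},\qquad C_\sigma(t)=\int\frac{e^{-kt}}k\,d\rho_\sigma. \tag{3}$$

Then $C_\sigma(0)=1/\sigma$, and $C_\sigma(t)\simeq(\pi\sigma^3t)^{-1/2}$ at long times. The sign $\simeq$ always means that the ratio tends to one.

## III. Time scales in diluted ensembles

### A. The spectral density

For a probability measure $\rho$ with mean $m$ and variance $v\in(0,\infty)$, put

$$\Sigma[\rho]=\iint\log|\lambda-\lambda'|\,d\rho\,d\rho,\qquad \mathcal E[\rho]=\tfrac14\log v-\tfrac12\Sigma[\rho]-\tfrac18 .$$

Semicircles are the unique maximizers of $\Sigma$ at fixed variance [12]. Thus $\mathcal E\ge0$, with equality only for semicircles, and $\mathcal E$ depends only on the shape of $\rho$. Define

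$$I_p[\rho]=\frac{m^2+v}{2c^2}-\frac14\log\frac{2v}{c^2}-\frac14+\frac{\mathcal E[\rho]}p . \tag{4}$$

At $p=0$ the last term is zero for semicircles and infinite otherwise. If $v$ is zero or infinite we set $I_p=\infty$. Let $\gamma_G$ be the unconstrained Gaussian ensemble on $\mathcal S_G$, and let

$$\Psi_N(f)=-\frac1{NK}\log\int e^{-K\,{\rm Tr}f(M)}d\gamma_G,\qquad \psi_p(f)=\min_\rho\Big\{I_p[\rho]+\int f\,d\rho\Big\}. \tag{5}$$

**Theorem 1.** *Let $c>0$ and let $f$ be admissible. Then $\Psi_N(f)\to\psi_p(f)$ in the finite-$p$ regime, and $\Psi_N(f)\to\psi_0(f)$ in the sparse regime. In each case the minimizer in Eq. (5) is unique. Under $P_f$, the distribution $\rho_N$ converges weakly to it, and $\langle{\rm Tr}\,M\rangle/N$ converges to its mean.*

The proof occupies Appendices A–D. At $p=1$, Eq. (4) is the rate function of Ben Arous and Guionnet [13]. Dilution multiplies the relative price of a change of shape by $1/p$.

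We will also use a balance of forces. Suppose $f$ is continuously differentiable below $1$ and diverges at $1$. Integrating the derivative of $P_f$ along the identity matrix gives

$$\frac1N\langle{\rm Tr}f'(M)\rangle=-\frac{\langle{\rm Tr}\,M\rangle}{Nc^2}\longrightarrow-\frac m{c^2}. \tag{6}$$

### B. A critical phase

Define

$$\sigma_*=\frac{2+\sqrt{4+10c^2}}{10},\qquad \Pi=\frac{2\sigma_*-1}{c^2}. \tag{7}$$

For $c>c_{\rm crit}$ we have $\sigma_*>1/2$ and $\Pi>0$.

**Theorem 2.** *Consider the sparse regime, with any $c>c_{\rm crit}$.*

*(a) Stability alone. In Model 2, $\rho_N\to\rho_{\sigma_*}$.*

*(b) Prescribed activity. Fix any $\mu\ge1/\sigma_*$, and choose the multiplier of Model 3 so that $\langle\mu_N\rangle=\mu$. Then $\rho_N\to\rho_{\sigma_*}$, and for every $t\ge0$,*

$$\langle C_N(t)\rangle\to(\mu-1/\sigma_*)+C_{\sigma_*}(t).$$

*(c) A softer threshold. Let $f=\xi k^{-\beta}$ with $0<\beta<1/2$. For all sufficiently small $\xi>0$, locally uniformly in $c$ and $\beta$, there is a $\sigma$ such that*

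$$\rho_N\to\rho_\sigma,\qquad \sup_{t\ge0}|C_N(t)-C_\sigma(t)|\to0 .$$

*In particular the activity has a finite limit, while $\tau_{\rm corr}\to\infty$.*

*(d) A logarithmic threshold. Let $f=-\xi\log k$. For all sufficiently small $\xi>0$, locally uniformly in $c$, we have $\rho_N\to\rho_\sigma$, where $\sigma>0$ solves $5\sigma^2-2\sigma=c^2(\xi+\frac12)$. For every $t\ge0$,*

$$\langle C_N(t)\rangle\to\Big(\frac{2\sigma-1}{\xi c^2}-\frac1\sigma\Big)+C_\sigma(t).$$

Part (c) constrains the mean of the $\beta$-th power of the relaxation times. It gives a pure $t^{-1/2}$ tail, with no cutoff, on an open set of $(c,\xi,\beta)$. In all-to-all networks the same thresholds always open a gap [4]. The constants in (b) and (d) are carried by a vanishing fraction of the modes, as in the condensed phase of the spherical spin glass [14].

*Proof.* By Theorem 1 we need only minimize over semicircles. Label them by the gap $g_0\ge0$ and the standard deviation $\sigma$, so that $m=1-g_0-2\sigma$. Up to a constant, the function to be minimized is

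$$J(g_0,\sigma)=\frac{m^2+\sigma^2}{2c^2}-\frac12\log\sigma+\int f\,d\rho .$$

It is strictly convex. In cases (a), (c) and (d) it is continuously differentiable up to $g_0=0$, because $f'$ is integrable against a square-root edge. Let $\sigma$ minimize $J(0,\cdot)$. Then $(0,\sigma)$ is the global minimum provided $\partial J/\partial g_0\ge0$ there, that is,

$$\frac{2\sigma-1}{c^2}\ \ge\ \int f'\,d\rho_\sigma . \tag{8}$$

For the hard wall, stationarity in $\sigma$ reads $10\sigma^2-4\sigma=c^2$. So $\sigma=\sigma_*$ and Eq. (8) holds strictly, which proves (a).

In (c) and (d), $\sigma$ and both sides of Eq. (8) are continuous in the parameters, including at $\xi=0$. The inequality therefore persists for small $\xi$. In (d) we have $\int f\,d\rho_\sigma=-\xi\log\sigma+{\rm const}$, which gives the stated equation for $\sigma$.

In (c), Eq. (6) bounds $\langle\int k^{-1-\beta}d\rho_N\rangle$. Modes with $k<\epsilon$ therefore contribute $O(\epsilon^\beta)$ to $\langle\mu_N\rangle$. Weak convergence handles the other modes, uniformly in $t$.

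In (d), Eq. (6) gives $\langle\mu_N\rangle\to(2\sigma-1)/(\xi c^2)$. The difference $C_N(0)-C_N(t)$ is the integral of the bounded continuous function $(1-e^{-kt})/k$. Hence it converges to $C_\sigma(0)-C_\sigma(t)$.

For (b), note that $\langle\mu_N\rangle$ is continuous and strictly decreasing in $\xi$, and vanishes as $\xi\to\infty$. It diverges as $\xi\to0$, since $\mu_N$ is not integrable up to the wall along lines parallel to the identity. So the required multiplier $\xi_N$ exists.

At any fixed $\xi>0$ the right side of Eq. (8) is infinite, so the minimizer $\rho$ has a gap and $I_0[\rho]>I_0[\rho_{\sigma_*}]$. Comparing with $\rho_{\sigma_*}$ in Eq. (5) gives $\int k^{-1}d\rho<1/\sigma_*$. By the argument used for (c), this integral is the limit of $\langle\mu_N\rangle$. It follows that $\xi_N\to0$. The end of Appendix D shows that $\rho_N$ then has the same limit as for the hard wall, and we conclude as in (d). ∎

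### C. Finite connection probability

**Theorem 3.** *Consider Model 3 in the finite-$p$ regime, with $c>c_{\rm crit}$ and $\xi>0$. The limiting density of decay rates lives on an interval $[g_0,g_1]$ with $g_0>0$, and is*

$$\rho(k)=\frac{\sqrt{(k-g_0)(g_1-k)}}\pi\left[A+\frac{p\xi}{\sqrt{g_0g_1}}\Big(\frac1{k^2}+\frac{g_0+g_1}{2g_0g_1k}\Big)\right],\qquad A=\frac p{c^2}+\frac{1-p}{2v}, \tag{9}$$

*where $v$ is its variance. The quantities in Eq. (1) converge to their values $C(t)$, $\mu$ and $\tau_{\rm corr}$ for this density.*

*If we then let $p\to0$ and $\xi\to0$ in any manner, $g_0\to0$ and*

$$\Pi\simeq\frac{\xi}{2\sigma_*^{3/2}g_0^{1/2}}+\frac{p\xi^2}{8g_0^3},\qquad \tau_{\rm corr}\simeq\frac\Pi{\xi\mu}. \tag{10}$$

*Moreover, whenever $g_0t\to0$,*

$$C(t)\simeq q+C_{\sigma_*}(t),\qquad q=\frac{3p\xi}{8g_0^2}. \tag{11}$$

The proof is in Appendix E. Equation (10) shows that $g_0$ is of order $\max\{\xi^2,(p\xi^2)^{1/3}\}$. Hence $q$ is of order $\min\{p/\xi^3,(p/\xi)^{1/3}\}$, which vanishes exactly when $p/\xi\to0$. There are two limiting behaviors.

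- For $\xi\ll p$ the plateau dominates. We recover the scalings of Ref. [4]: $\tau_{\max}\simeq3\tau_{\rm corr}\propto\xi^{-2/3}$ and $\mu\propto\xi^{-1/3}$.
- For $p\ll\xi\ll1$ the activity stays at $1/\sigma_*$ and the correlation function is critical. At $\xi=p^{1/4}$, for example, the power law holds for $1\ll t\ll p^{-1/2}$.

The second window closes when $p$ is of order one. This is why it does not appear in all-to-all networks.

### D. Dynamic tuning

The ensemble in Theorem 2(d) has a simple dynamical reading. The gradient of $-{\rm Tr}\log(1-M)$ is $(1-M)^{-1}$, the stationary covariance $\overline{x_ix_j}$ of the activity. The Langevin equation with equilibrium $P_f$ is therefore

$$\tau_M\dot M_{ij}=-M_{ij}-c^2\xi\,\overline{x_ix_j}+\text{noise}. \tag{12}$$

It acts on existing synapses and self-couplings, at temperature $c^2/K$. This is an anti-Hebbian rule with weight decay, related to the rule of Ref. [6]. Each synapse uses only the two neurons it joins, with no pooled signal. As in Ref. [4], the use of an averaged covariance presumes slow plasticity. We do not estimate how slow it must be.

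## IV. Discussion

In the ensembles of Chen and Bialek, whether a continuum of slow modes needs tuning depends on the wiring. With all-to-all connections it does. In the sparse regime it does not, for any regular arrangement of potential contacts. The slow modes do not come from lengthening the typical single-neuron time constant, since the mean self-coupling $1-2\sigma$ is negative.

The control parameter is the fraction of potential contacts that are realized. In the setting of Theorem 3, the power law extends over times up to order $p^{-1/2}$. Several decades of scaling thus require that a neuron choose its partners from a much larger pool. A circuit with $p$ near one tenth would show little of the effect.

Our results assume symmetric weights of either sign, a Gaussian prior, and degrees much larger than $\log N$. They concern limiting spectral densities and correlation functions. They do not locate the single slowest mode, or give the cutoff of the power law at finite $N$. Asymmetric connections would need a different method, because the set of stable matrices is then no longer convex.

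## Appendix A: Removing one synapse

In Appendices A–C we take $f$ to be *smooth*. By this we mean that $f\in C^\infty(\mathbb R)$, that $f''$ has compact support, and that $f''\ge-1/(2c^2)$. Implied constants may depend on $c$ and $f$, and in the finite-$p$ regime on $p$. They never depend on $N$ or the graph.

We use the norm $\|X\|^2={\rm Tr}X^2$. Orthonormal coordinates are the $M_{ii}$ and the edge variables $w_e=\sqrt2M_{ij}$. Let $W(M)={\rm Tr}\,V(M)$, and write $f''(\lambda)=\int\phi(s)e^{is\lambda}ds$. Then

$$\nabla^2W[X,X]=\frac{\|X\|^2}{c^2}+\int ds\,\phi(s)\int_0^1du\ {\rm Tr}\big(e^{iusM}Xe^{i(1-u)sM}X\big).$$

In an eigenbasis of $M$ this is $\|X\|^2$ times an average of values of $V''$. By Duhamel's formula each further derivative costs at most a factor $|s|$. So there is an $L$, independent of $N$, with

$$L^{-1}\le\nabla^2W\le L,\qquad \|\nabla^3W\|\le L,\qquad\|\nabla^4W\|\le L, \tag{A1}$$

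where the last two are norms of multilinear forms.

Give each edge an extra stiffness $a_e\ge0$, and define

$$H=KW+\frac D2\sum_{e\in G}a_ew_e^2,\qquad Z_G(\mathbf a)=\int_{\mathcal S_G}e^{-H},\qquad s_e(G)=\langle w_e^2\rangle_H .$$

Deleting an edge is the same as conditioning its weight to vanish.

**Lemma 1.** *For every graph $G$ and every edge $e\in G$,*

$$Da_e+K/L\le1/s_e(G)\le Da_e+LK. \tag{A2}$$

*Suppose all the numbers $K+Da_e$ lie within a fixed factor of some $\kappa\ge1$. Then for $e,e'\in G$,*

$$\log\frac{Z_G}{Z_{G-e}}=\frac12\log\big(2\pi s_e(G)\big)+O(\kappa^{-1}), \tag{A3}$$

$$\sum_{e\in G-e'}\big[s_e(G)-s_e(G-e')\big]^2=O(\kappa^{-3}). \tag{A4}$$

*Proof.* We differentiate coupled Langevin flows, in the spirit of Helffer and Sjöstrand [15]. Pin one or two edge variables to values $y$, and call the other coordinates $z$. Let $z_\theta(y)$ solve

$$dz=-K^{-1}\nabla_zH(y,z)\,d\theta+\sqrt{2/K}\,dB_\theta,\qquad z_0=0,$$

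with the same Brownian motion for all $y$. By strong convexity its law converges, together with second moments, to the conditional law of $z$ given $y$.

Differentiate $j\le3$ times along a unit direction of $y$. The derivative solves $\dot z^{(j)}=-\mathcal Az^{(j)}+F_j$, where $\mathcal A=K^{-1}\nabla_z^2H\ge1/L$. The forcing $F_j$ consists of derivatives of $W$ of orders $2$ to $j+1$, applied to the chosen direction and to lower derivatives of $z$. It does not contain the $a_e$. By Eq. (A1) and induction,

$$\|z^{(j)}_\theta\|=O(1),\qquad j=1,2,3, \tag{A5}$$

for every $\theta$, $y$ and noise path.

Write the marginal density of $y$ as a multiple of $\exp[-\frac D2\sum a_ey_e^2-Ku(y)]$. Marginals preserve strong log-concavity [16], so $\nabla^2u\ge1/L$. Direct differentiation gives $\nabla^2u\le L$. Also

$$\nabla u(y)=\lim_{\theta\to\infty}\mathbb E_B\,\nabla_yW(y,z_\theta(y)).$$

By Eq. (A5), the functions on the right have uniformly bounded third derivatives. Hence the fourth derivatives of $u$ are $O(1)$.

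Reversing the sign of one neuron conjugates $M$ by a diagonal sign matrix and preserves $H$. Of two distinct edges, each has an endpoint that the other lacks. Thus $u$ is even in each coordinate separately. With one pinned edge, integration by parts gives $\langle Da_ey^2+Kyu'(y)\rangle=1$, and Eq. (A2) follows.

By evenness, $u(y)-u(0)=Q(y)+O(|y|^4)$ with $Q$ a diagonal quadratic form. Therefore

$$\big|e^{-K(u(y)-u(0))}-e^{-KQ(y)}\big|=O(K|y|^4)\,e^{-K|y|^2/(2L)}.$$

So the normalization and the second moments of the marginal equal their Gaussian values up to a relative error $O(K/\kappa^2)=O(1/\kappa)$. With one pinned edge this is Eq. (A3).

Now pin $e$ and $e'$. The Gaussian approximation factorizes, and it also applies on the slice $w_{e'}=0$. Hence

$$\Delta_e:=s_e(G)-s_e(G-e')=O(\kappa^{-2}). \tag{A6}$$

Finally, pin only $y=w_{e'}$, and write $z_\theta(\pm y)=z^0+\delta^\pm$ with $z^0=z_\theta(0)$. By Eq. (A5), $\|\delta^\pm\|=O(|y|)$ and $\|\delta^++\delta^-\|=O(y^2)$. For each edge $e\ne e'$,

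$$\tfrac12\big[z_{\theta,e}(y)^2+z_{\theta,e}(-y)^2\big]-(z^0_e)^2=\tfrac12\big[(\delta_e^+)^2+(\delta_e^-)^2\big]+z_e^0(\delta^+_e+\delta^-_e).$$

Multiply by $\Delta_e$, sum over $e$, average over the noise, and let $\theta\to\infty$. Then average over $y$, whose law is symmetric with variance $O(1/\kappa)$. The left side becomes $S^2:=\sum_e\Delta_e^2$. By Cauchy–Schwarz and Eqs. (A2) and (A6),

$$S^2\le O(\kappa^{-1})\Big[\max_e|\Delta_e|+\Big(\sum_e\Delta_e^2\,s_e(G-e')\Big)^{1/2}\Big]\le O(\kappa^{-3})+O(\kappa^{-3/2})\,S .$$

This implies Eq. (A4). ∎

## Appendix B: Dilution as a change of variance

The next lemma says that deleting edges at random is equivalent to keeping them all and making them stiffer. The proof uses the adaptive interpolation of Barbier and Macris [17] and the Hamilton–Jacobi viewpoint of Mourrat [18]. Let $n$ be the number of edges of $\Gamma$, and put

$$F(\mathbf b)=\log Z_\Gamma\big((1-p)\mathbf b\big)+\frac{1-p}2\sum_{e\in\Gamma}\log b_e .$$

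**Lemma 2.** *For any fixed $L'\ge L$,*

$$\mathbb E\log Z_G(0)=\max_{\mathbf b\in[1/L',L']^n}F(\mathbf b)+c_N+O(N\log N),$$

*where $c_N$ does not depend on $f$ or $L'$. If $\Gamma$ is complete, the maximum may be restricted to constant vectors. Moreover ${\rm Var}[NK\Psi_N(f)]=O(NK)$.*

*Proof.* We may assume $p<1$. For $r\in[p,1]$, let $G_r$ keep each edge with probability $r$. Define

$$\Phi(r,\mathbf a)=\mathbb E\log Z_{G_r}(\mathbf a),\qquad \bar s_e=\mathbb E[s_e(G_r)\mid e\in G_r].$$

Consider paths with $\mathbf a(p)=0$ and $\dot a_e\in[1/L',L']$. Along them, Lemma 1 applies with $\kappa=Dr$.

The Efron–Stein inequality [19] bounds the variance of a function of independent Bernoulli($r$) variables by $r(1-r)$ times the sum of the mean squared effects of switching each one. With Eq. (A4) it gives

$$\sum_e{\rm Var}(s_e\mid e\in G_r)\le\frac1r\,\mathbb E\sum_{e'\in G_r}\sum_{e\in G_r-e'}\big[s_e(G_r)-s_e(G_r-e')\big]^2=O(n\kappa^{-3}).$$

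Next, $\partial_r\Phi=\sum_e\mathbb E\log(Z_{G_r+e}/Z_{G_r-e})$, which we evaluate by Eq. (A3). Since $s_e$ is of order $1/\kappa$, replacing the mean of $\log s_e$ by $\log\bar s_e$ costs $O(\kappa^2)$ times its variance. Also $\partial\Phi/\partial a_e=-Dr\bar s_e/2$. Thus

$$\frac{d\Phi}{dr}=\frac12\sum_e\big[\log(2\pi\bar s_e)-Dr\bar s_e\dot a_e\big]+O\Big(\frac Nr\Big)\le\frac12\sum_e\Big[\log\frac{2\pi}{Dr\dot a_e}-1\Big]+O\Big(\frac Nr\Big).$$

The two sums are equal if $\dot a_e=1/(Dr\bar s_e)$ for all $e$. Integrating over $r$,

$$\Phi(p,0)\ge\log Z_\Gamma(\mathbf a(1))+\frac12\sum_e\int_p^1\log\dot a_e\,dr+c_N+O(N\log N), \tag{B1}$$

with $c_N=\frac n2\int_p^1[1+\log(Dr/2\pi)]\,dr$. Straight paths give the lower bound in the lemma.

For the upper bound, solve $\dot a_e=1/(Dr\bar s_e(r,\mathbf a))$ with $\mathbf a(p)=0$. The right side is smooth, and by Eq. (A2) it lies between $(a_e+p/L)/r$ and $(a_e+Lp)/r$. By comparison,

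$$(r-p)/L\le a_e\le L(r-p).$$

So the solution exists up to $r=1$ and has $\dot a_e\in[1/L,L]$. On this path Eq. (B1) is an equality. Jensen's inequality bounds each integral by $(1-p)\log b_e$, where $b_e=a_e(1)/(1-p)$. If $\Gamma$ is complete, symmetry and uniqueness of the solution make all the $a_e$ equal.

Finally, by Eqs. (A2) and (A3) at $\mathbf a=0$, switching one edge changes $NK\Psi_N(f)$ by $O(1)$. Efron–Stein gives the variance bound. ∎

## Appendix C: Free energy for smooth constraints

### 1. The variational problem

Every $f$ we use is bounded below by an affine function. Since $\mathcal E\ge0$, minimizing sequences in Eq. (5) have bounded second moments. On such sets $m$ is weakly continuous, while $v$, $-\Sigma$ and $\int f\,d\rho$ are lower semicontinuous. Writing $I_p=I_1+(1/p-1)\mathcal E$ shows that $I_p[\rho]$ is jointly lower semicontinuous in $p\in[0,1]$ and $\rho$. Hence minimizers exist, and

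$$\psi_p(f_j)\uparrow\psi_p(f)\quad\text{whenever }f_j\uparrow f. \tag{C1}$$

We use the following standard facts [20]. Let $U$ be smooth and strongly convex, either on $\mathbb R$, or on $(-\infty,1)$ with $U(1^-)=\infty$. Then $\int U\,d\rho-\frac12\Sigma[\rho]$ has a unique minimizer $\rho_U$. Its support is a compact interval $[l_-,l_+]$ inside the domain, where

$$\rho_U(\lambda)=\frac{\sqrt{(\lambda-l_-)(l_+-\lambda)}}\pi\int_{l_-}^{l_+}\frac{U'(\lambda)-U'(y)}{\lambda-y}\,\frac{dy}{\pi\sqrt{(y-l_-)(l_+-y)}} . \tag{C2}$$

For a suitable constant $\ell$, the function $\zeta(\lambda)=U(\lambda)-\int\log|\lambda-y|\,d\rho_U(y)-\ell$ is nonnegative and vanishes on the support.

For $p>0$,

$$p\Big(I_p[\rho]+\int f\,d\rho\Big)=p\int V\,d\rho-\frac12\Sigma[\rho]+\frac{1-p}4\log v+{\rm const}. \tag{C3}$$

Let a minimizer have mean $m$ and variance $v$. Any competitor $\rho'$, with variance $v'$, satisfies

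$$\log v'\le\log v-1+v^{-1}\int(\lambda-m)^2d\rho',$$

with equality at the minimizer. So the minimizer is $\rho_U$ for

$$U=pV+\frac{1-p}{4v}(\lambda-m)^2. \tag{C4}$$

### 2. Finite $p$

We first recall the standard estimate

$$\log\int e^{-N{\rm Tr}\,U(M)}dM={\rm const}_N-N^2\Big(\int U\,d\rho_U-\tfrac12\Sigma[\rho_U]\Big)+O(N\log N), \tag{C5}$$

where the integral runs over all symmetric matrices. We need it uniformly for $U''$ between two positive constants, so we include the argument.

After a translation and the subtraction of a constant, assume $U(0)=U'(0)=0$. By Eq. (C2), $\rho_U$ then has uniformly bounded support and density. Pass to eigenvalues. Jensen's inequality for independent samples from $\rho_U$ gives the lower bound.

For the upper bound, replace $\log|x|$ by the larger kernel $\log|x+i/N|$, and include the diagonal terms at a cost $O(N\log N)$. This kernel is negative semidefinite on signed measures of total mass zero. Its double sum is therefore at most its linearization about $N\rho_U$. The regularization changes the potential of $\rho_U$ by $O(1/N)$. What remains is the main term of Eq. (C5) and the integral $(\int e^{-N\zeta})^N\le e^{O(N)}$. This proves Eq. (C5).

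Now take a constant stiffness $a=(1-p)b$, and let $U=pV+\frac a2(\lambda-m)^2$. The integrand of Eq. (C5) is that of $Z_\Gamma(a)$ times $\exp[-\frac{Na}2\sum_i(M_{ii}-m)^2]$. This factor is at most one for every $m$.

For $m=\langle M_{11}\rangle_H$, the average of the factor is at least $e^{-O(N)}$. This follows from Jensen's inequality, permutation symmetry, and the Brascamp–Lieb bound ${\rm Var}\,M_{ii}\le L/K$ [16]. Optimizing over $m$ therefore gives

$$F(b)={\rm const}_N-N^2\min_\rho\Big[p\int V\,d\rho-\frac12\Sigma[\rho]+(1-p)\Big(\frac{bv}2-\frac14\log b\Big)\Big]+O(N\log N).$$

The best choice is $b=1/(2v)$, which turns the bracket into Eq. (C3) up to a constant. Take $L'$ large enough to include this choice for a minimizer. Apply Lemma 2 to $f$ and to the unconstrained ensemble, for which $\psi_p=0$, and subtract. With probability tending to one,

$$NK\Psi_N(f)=NK\psi_p(f)+O(N\log N). \tag{C6}$$

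### 3. The sparse regime

Here we need only the inequality

$$\Psi_N(f)\ge\psi_0(f)-o(1). \tag{C7}$$

Fix $\mathbf b$, and define $\sigma_e$ by $1/(2\sigma_e^2)=(1-p)b_e+p/c^2$. In $Z_\Gamma$, hold the diagonal entries at values $m_i$. The quadratic terms make the other entries $\sigma_eg_e/\sqrt D$, with $g_e$ independent standard Gaussians. Since ${\rm Tr}f(M)$ is $O(\sqrt N)$-Lipschitz, Gaussian concentration [19] gives

$$\log\mathbb E_g\,e^{-K{\rm Tr}f(M)}\le-K\,\mathbb E_g{\rm Tr}f(M)+O(pNK).$$

Subtract from $F(\mathbf b)$ its unconstrained value at $b_e=1/c^2$. The Gaussian normalizations and the logarithms in $F$ contribute, per edge,

$$\frac{1-p}2\log(c^2b_e)+\frac12\log\frac{2\sigma_e^2}{c^2}=-\frac p2\Big[\frac{2\sigma_e^2}{c^2}-1-\log\frac{2\sigma_e^2}{c^2}\Big]+O(p^2).$$

By strong convexity, the logarithm of the integral over the $m_i$ is at most that of the maximal integrand plus $O(N\log N)$. Since $pn=NK/2$ and $K\gg\log N$, Lemma 2 yields $\mathbb E\Psi_N(f)\ge\min\mathcal J-o(1)$, where

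$$\mathcal J=\frac1N\mathbb E_g{\rm Tr}\,V(M)-\frac1{4n}\sum_e\log\frac{2\sigma_e^2}{c^2}-\frac14 .$$

The minimum is over all $m_i$, and over $\sigma_e$ in a fixed compact subset of $(0,\infty)$. At the minimum $N^{-1}\sum m_i^2=O(1)$.

Let the semicircle $\rho$, with parameters $m$ and $\sigma$, attain $\psi_0(f)$. Stationarity gives

$$\int V'd\rho=0,\qquad\int(\lambda-m)V'd\rho=\tfrac12. \tag{C8}$$

Let $M_*$ be the matrix with $m_i=m$ and $\sigma_e=\sigma$, built from the same $g_e$. For every polynomial $P$, uniformly over the vertices and edges of $\Gamma$,

$$\mathbb E_gP(M_*)_{ii}\to\int P\,d\rho,\qquad D\,\mathbb E_g\big[P(M_*)_{ij}(M_*)_{ij}\big]\to\int(\lambda-m)P\,d\rho. \tag{C9}$$

Indeed, consider closed walks of length $2l$ that begin with a given edge and use each edge an even number of times. Those that cover a tree with $l$ edges number $D^{l-1}(1+O(1/D))$ times the $l$-th Catalan number. The rest visit at most $l$ vertices and number $O(D^{l-2})$. Only the regularity of $\Gamma$ enters this count.

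Convexity gives ${\rm Tr}\,V(M)\ge{\rm Tr}\,V(M_*)+{\rm Tr}[V'(M_*)(M-M_*)]$. Approximate $V'$ by polynomials in $L^2(\rho)$. The error is controlled by Cauchy–Schwarz, since $\mathbb E_g\|M-M_*\|^2=O(N)$ and all spectral moments of $M_*$ converge. Equations (C8) and (C9) then give

$$\mathcal J\ge\psi_0(f)+\frac1{2n}\sum_e\Big[\frac{\sigma_e}\sigma-1-\log\frac{\sigma_e}\sigma\Big]-o(1).$$

Each summand is nonnegative. With the variance bound in Lemma 2, this proves Eq. (C7).

## Appendix D: The stability threshold and the proof of Theorem 1

Let $f$ be admissible, and let $h\in C_c^\infty$ with $|h''|\le1/(2c^2)$. Write $\psi$ for $\psi_p$ or $\psi_0$, according to the regime. We first show that

$$\Psi_N(f+h)\to\psi(f+h). \tag{D1}$$

Choose smooth, convex, nondecreasing functions $f_j\uparrow f$. They can be made by mollifying finite maxima of affine minorants and subtracting small constants. Since $\Psi_N(f+h)\ge\Psi_N(f_j+h)$, the lower bound follows from Eqs. (C1), (C6) and (C7).

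The upper bound requires enough matrices with *all* eigenvalues below the threshold. We will use one a priori estimate. If a constraint $\varphi$ obeys $\varphi\ge-B(1+|\lambda|)$ and $\Psi_N(\varphi)\le B$, then

$$P_\varphi\big(\|M\|^2>RN\big)\le e^{-RNK/(8c^2)}\quad\text{for }R\ge R_0(B,c). \tag{D2}$$

This is the exponential Markov inequality under $\gamma_G$, using $\dim\mathcal S_G\le NK$, which holds with probability tending to one.

### 1. Upper bound in the sparse regime

Let a minimizing semicircle have parameters $m$ and $\sigma$, and fix $\delta>0$. Let $\nu$ be the Gaussian law obtained from $\gamma_G$ by changing the diagonal mean to $m-\delta$ and the edge variance to $\sigma^2/K$.

All degrees in $G$ are $K(1+o(1))$. Under $\nu$, the spectrum therefore converges to the shifted semicircle, by the walk count above. The law of large numbers gives $\log(d\nu/d\gamma_G)=NK(I_0+o(1))$, with $I_0$ evaluated at that semicircle.

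Bandeira and van Handel [21] bound the mean operator norm of a symmetric matrix with independent centered Gaussian entries of variances $b_{ij}^2$ by

$$(2+\epsilon)\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+O_\epsilon\big(\max|b_{ij}|\sqrt{\log N}\big).$$

With Gaussian concentration, this places all eigenvalues within $o(1)$ of the limiting support, and so below $1-\delta/2$. Restrict the integral in Eq. (5) to these typical events. Since $f$ is nondecreasing, we get $\Psi_N(f+h)\le\psi_0(f+h)+O(\delta)+o(1)$.

### 2. Upper bound at finite $p$

Fix $\delta\in(0,1)$ and put $\varphi=f_j(\cdot+5\delta)+h$. Constants in terms written $O(\delta)$ will not depend on $j$ or $\delta$. Translating a minimizer shows that

$$\psi_p(\varphi)\le\psi_p(f+h)+O(\delta).$$

*Few eigenvalues are misplaced.* For large $j$, any minimizer for $\varphi$ is supported below $1-3\delta$. Otherwise Eqs. (C2) and (C4) would give it mass at least of order $\delta^2$ above $1-4\delta$. There $(f_j-f_1)(\lambda+5\delta)\to\infty$ uniformly, which contradicts the last bound. Fix such a $j$, also large enough that

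$$f\le f_j+\delta(1+\lambda^2)\quad\text{on }(-\infty,1-\delta].$$

Let $\chi$ be smooth and convex, zero below $1-3\delta$, with $\chi\ge(\lambda-1+2\delta)_+$. Then $\psi_p(\varphi+\chi)=\psi_p(\varphi)$. By Eq. (C6), the ensemble $P_{\varphi+\chi}$ satisfies $\langle e^{K{\rm Tr}\chi(M)}\rangle=e^{O(N\log N)}$.

Put $X=(M-1+2\delta)_+$. By Markov's inequality and Eq. (D2), there is an event $\mathcal B$ of probability at least $1/2$ in this ensemble on which

$${\rm Tr}X=O(\log N),\qquad\|M\|^2\le R_0N.$$

Here $R_0$ is independent of $j$ and $\delta$.

*They can be repaired on the graph.* The matrix $X$ need not lie in $\mathcal S_G$, so we construct $Y\in\mathcal S_G$ with $Y\ge X$. Let $\mathbf G$ be the adjacency matrix and $\mathbf J$ the all-ones matrix. With probability tending to one, $\|\mathbf G-p\mathbf J\|_{\rm op}\le L_1\sqrt N$ for a constant $L_1$. Hence

$$T=p^{-1}(\mathbf G+L_1\sqrt N)\ge\mathbf J .$$

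By the Schur product theorem, the entrywise product satisfies $T\circ X'\ge X'$ for every $X'\ge0$.

Let $E$ project onto the coordinates with $X_{ii}>N^{-1/2}$. Its rank is at most $\sqrt N\,{\rm Tr}X$. We have $X\le2EXE+2E^\perp XE^\perp$, so we may take

$$Y=2({\rm Tr}X)E+2\,T\circ(E^\perp XE^\perp).$$

On $\mathcal B$,

$$\|Y\|^2=O\big(\sqrt N({\rm Tr}X)^3+({\rm Tr}X)^2+\sqrt N\,{\rm Tr}X\big)=o(N).$$

*The repair costs little volume.* Let $M\in\mathcal B$, and let $M'$ be within $\delta$ of $M-Y$ in operator norm. Then $M'\le1-\delta$ and $M'\le M+\delta$, and for large $N$ we have $\|M'-M\|\le2\delta\sqrt N$. Our choice of $j$ and the monotonicity of $f_j$ give

$$\frac{\|M'\|^2}{2c^2}+{\rm Tr}(f+h)(M')\le\frac{\|M\|^2}{2c^2}+{\rm Tr}(\varphi+\chi)(M)+O(\delta)N. \tag{D3}$$

Draw $\Xi$ from $\gamma_G$, and choose $\epsilon>0$, independent of $N$, so that $\|\epsilon\Xi\|_{\rm op}\le\delta$ with probability at least $1/2$. This event is symmetric under $\Xi\to-\Xi$. Shifting the Gaussian density and applying Jensen's inequality gives

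$$\Pr\big(\|\epsilon\Xi+Y\|_{\rm op}\le\delta\big)\ge\tfrac12e^{-K\|Y\|^2/(2c^2\epsilon^2)}=e^{-o(NK)}.$$

In the Lebesgue integral defining the partition function for $f+h$, substitute $M'=M+\epsilon\Xi$ and average over $\Xi$. Keep only $M\in\mathcal B$ and the event just estimated. By Eq. (D3),

$$\Psi_N(f+h)\le\Psi_N(\varphi+\chi)+O(\delta)+o(1)\le\psi_p(f+h)+O(\delta)+o(1).$$

Letting $\delta\to0$ completes the proof of Eq. (D1).

### 3. Convergence of the spectrum

Fix $h\in C_c^\infty$. The function $\epsilon\mapsto\Psi_N(f+\epsilon h)$ is concave, with second derivative $-(K/N){\rm Var}\,{\rm Tr}\,h(M)$. For small $|\epsilon|$, the Brascamp–Lieb inequality gives

$${\rm Var}\,{\rm Tr}\,h(M)\le2c^2N\|h'\|_\infty^2/K .$$

The second derivatives are thus uniformly bounded. So the limit $\psi(f+\epsilon h)$ is differentiable at $\epsilon=0$, and the derivatives $\langle\int h\,d\rho_N\rangle$ converge to its derivative.

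Every minimizer $\rho$ satisfies $\psi(f+\epsilon h)\le\psi(f)+\epsilon\int h\,d\rho$ for both signs of $\epsilon$. Hence $\int h\,d\rho$ equals that derivative, and the minimizer is unique. The variance bound now gives $\rho_N\to\rho$, and Eq. (D2) gives convergence of the mean. Theorem 1 is proved.

For Theorem 2(b), let $\xi_N\to0$, possibly depending on the graph. For any fixed $\xi>0$, with probability tending to one, $\Psi_N(\xi_N/k+h)$ lies between its hard-wall value and $\Psi_N(\xi/k+h)$. The limits of these two bounds agree as $\xi\to0$, because $1/k$ is integrable against every semicircle supported in $k\ge0$. So Eq. (D1) holds with the hard-wall limit, and the preceding argument applies unchanged.

## Appendix E: Scaling of the time scales at small connection probability

We prove Theorem 3. In the variable $k$, the potential (C4) has $U'=Ak-p\xi/k^2+{\rm const}$. The arcsine averages of $1/k$ and $1/k^2$ on $[g_0,g_1]$ are $(g_0g_1)^{-1/2}$ and $\frac12(g_0+g_1)(g_0g_1)^{-3/2}$. Substituting in Eq. (C2) gives Eq. (9).

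Stationarity under translations of $\rho$ gives

$$\xi\int k^{-2}d\rho=-m/c^2. \tag{E1}$$

By Eq. (6), the mean of $\int k^{-2}d\rho_N$ converges to $\int k^{-2}d\rho$. Weak convergence also bounds the random variable below by this number, up to $o(1)$. It therefore converges in probability, and so do $C_N(t)$, $\mu_N$ and $\tau_{\rm corr}$.

Now let $p,\xi\to0$. Using $\rho_{\sigma_*}$ as a competitor gives $\psi_p(\xi/k)\le I_0[\rho_{\sigma_*}]+\xi/\sigma_*$. Joint lower semicontinuity and uniqueness for the hard wall imply $\rho\to\rho_{\sigma_*}$. Hence $-m/c^2\to\Pi$.

The same bound gives $\mathcal E[\rho]=O(p)$. Since $v$ and $-\Sigma$ are lower semicontinuous, this forces $v\to\sigma_*^2$, and so $A\to1/(2\sigma_*^2)$. Weak convergence gives $g_0\to0$ and $\liminf g_1\ge4\sigma_*$. Normalization of Eq. (9) gives $A(g_1-g_0)^2/8\le1$. Thus $g_1\to4\sigma_*$.

Rescaling $k$ by $g_0$, we find

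$$\frac1\pi\int_{g_0}^{g_1}\frac{\sqrt{(k-g_0)(g_1-k)}}{k^l}\,dk\simeq\alpha_l\,g_1^{1/2}g_0^{3/2-l},\qquad(\alpha_2,\alpha_3,\alpha_4)=\Big(\frac12,\frac18,\frac1{16}\Big).$$

Inserting these values in Eq. (E1) gives the first part of Eq. (10). The second part follows from $\tau_{\rm corr}=\mu^{-1}\int k^{-2}d\rho$.

Finally, split $C(t)$ according to the two terms in the bracket of Eq. (9), and suppose $g_0t\to0$. The first term is asymptotic to $C_{\sigma_*}(t)$ by dominated convergence, after rescaling $k$ by $1/t$ if $t\to\infty$. In the second term the weight lies at $k$ of order $g_0$, where $e^{-kt}\to1$. It is therefore asymptotic to $p\xi g_0^{-2}(\alpha_3+\alpha_2/2)=q$. This proves Eq. (11). ∎
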